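# Laminar and Subadditive Approximate Linear Programs Give Exactly the Held-Karp Bound for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Approximate linear programming* (ALP) bounds the asymmetric *traveling salesman problem* (TSP) from below by restricting the form of its dynamic programming value function. Toriello proved that affine functions of the set of unvisited cities give exactly the Held-Karp bound; with $n$ cities and a depot, this approximation has $n^2$ basis functions. We extend the equality, for arbitrary real costs, to much larger classes. The cities' value functions may all be subadditive (for instance, submodular), or all supermodular. Alternatively, given a laminar family of clusters, each city may add an arbitrary function of the unvisited part of every cluster it does not belong to. One such space has dimension $2^n-1+\binom n2$.

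The results are sharp in three senses. Adding a common family of monomials to the affine basis at all cities preserves the equality for all costs if and only if the family is laminar. No monomial basis that contains the affine one and preserves the equality has more than $2^n-1+\binom n2$ elements. Finally, the subadditive cone and the space of each maximal laminar family are inclusion-wise maximal among all convex cones that give the Held-Karp bound for all asymmetric costs.

## 1 Introduction

When two relaxations of a hard optimization problem come from different principles and still give the same bound, it is natural to look for the reason, and to ask how far one of them must be strengthened before the bound moves. The *traveling salesman problem* (TSP) has such a pair. The first is the *linear programming* (LP) relaxation of the Dantzig-Fulkerson-Johnson formulation [3], whose value is the *Held-Karp bound* [11]; the book [18] covers the extensive work on its quality. The second comes from the TSP's *dynamic program* (DP) [1, 10], whose states record the current city and the set of unvisited cities.

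*Approximate linear programming* (ALP) [4, 15] derives a bound from a DP by confining the value function to a chosen class. Toriello [16] applied it to the TSP and showed that functions affine in the unvisited set give at least the Held-Karp bound. He later proved that the two bounds are equal [17], which is the result closest to ours. With $n$ cities besides the depot, the affine class has dimension $n^2$. The class of all functions has dimension $n2^{n-1}$ and gives the optimal tour cost. We are not aware of earlier work that determines how far the equality extends between these extremes.

Related questions have been studied on the primal side. Wong's multi-commodity flow formulation [20] also gives the Held-Karp bound. Formulations that tie flows or arcs to the order of the cities appear in [9, 12, 14], and lift-and-project hierarchies for the TSP are analyzed in [2, 19]. Our subject is exact equality of bounds on every instance, as opposed to worst-case ratios.

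The paper makes two contributions, both for the asymmetric TSP with $n\ge3$.

i) We prove that the ALP bound equals the Held-Karp bound, for all real costs, for a family of approximations indexed by laminar families of cities (Theorem 5). The family of singletons gives the theorem of [17]. Other cases are the full-dimensional cone of subadditive value functions and a linear space of dimension $2^n-1+\binom n2$.

ii) We prove matching converses. For families of monomials added at every city, laminarity is necessary as well as sufficient. The dimension $2^n-1+\binom n2$ is the largest possible for a monomial basis containing the affine one (Theorem 7). The subadditive cone and the spaces of maximal laminar families cannot be enlarged, as convex cones, by any function at all without raising the bound on some instance (Theorem 8).

The proof in [17] is a Farkas' Lemma computation. Ours builds dual solutions from two classical theorems, Edmonds' arborescence packing [6] and Mader's splitting-off [13]. Both are standard tools in this area: the connection between the Held-Karp bound and trees goes back to [11], and splitting-off is applied to TSP relaxations in [8, 18]. Subadditivity enters as the merging step of the Dreyfus-Wagner recursion for Steiner trees [5].

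Section 2 defines the bounds and gives a criterion for their equality. Section 3 proves the equivalence, and Section 4 proves the converses. Section 5 applies the results to specific approximations, and Section 6 lists open questions.

## 2 Formulation and Preliminaries

Let $N=\{1,\dots,n\}$ be the cities, with $n\ge 3$, and let $0$ be the depot. Each ordered pair of distinct $i,j\in N\cup0$ has a cost $c_{ij}\in\mathbb R$. We omit braces around singletons, and write $\delta^+(U)$ and $\delta^-(U)$ for the arcs leaving and entering $U$. The Held-Karp bound is $z_{HK}=\min\{c^\top x:x\in P\}$, where

$$P=\{x\ge0:\ x(\delta^+(i))=x(\delta^-(i))=1\ \ (i\in N\cup0),\quad x(\delta^-(U))\ge1\ \ (\varnothing\ne U\subseteq N)\}.\tag{1}$$

Let $\Phi$ be the space of tuples $\varphi=(\varphi_i)_{i\in N}$ with $\varphi_i:2^{N\setminus i}\to\mathbb R$. The number $\varphi_i(U)$ estimates the cost of starting at $i$, visiting $U$ and returning to the depot. For a class $K\subseteq\Phi$, the ALP bound is

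$$\begin{aligned}
z_K=\sup\ \ &y\\
\text{s.t. }\ &y-\varphi_i(N\setminus i)\le c_{0i}, && i\in N\\
&\varphi_i(U\cup j)-\varphi_j(U)\le c_{ij}, && i\in N,\ j\in N\setminus i,\ U\subseteq N\setminus\{i,j\}\\
&\varphi_i(\varnothing)\le c_{i0}, && i\in N\\
&y\in\mathbb R,\quad\varphi\in K.
\end{aligned}\tag{2}$$

For $X\subseteq N\setminus i$, the *monomial* $\mu_{i,X}\in\Phi$ equals 1 at the states $(i,U)$ with $U\supseteq X$ and 0 at all other states. Its *degree* is $|X|$. The monomials form a basis of $\Phi$, and the $n^2$ monomials of degree at most one span the *affine* class $\mathcal A$. From the equality $z_{\mathcal A}=z_{HK}$ we use only the following half.

**Lemma 1** ([16]; see also [17, Lemma 1])**.** $z_{HK}\le z_{\mathcal A}$ *for all costs.*

We call $K$ *equivalent* (to Held-Karp) if $z_K=z_{HK}$ for all real costs. We call $K\supseteq\mathcal A$ *stronger* if $z_K>z_{HK}$ for some positive costs that satisfy the triangle inequality; these costs may be asymmetric.

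A *label* of an arc $(i,j)$ is a set $L\subseteq N$ that could be the unvisited set while the arc is traversed. That is, $L=N$ if $i=0$; $L=\varnothing$ if $j=0$; and otherwise $L$ is any set with $j\in L$ and $i\notin L$. The inequalities of (2) correspond to the pairs of an arc and a label. A *lift* of an arc vector $x\ge0$ is a collection of weights $\xi_e^L\ge0$ with $\sum_L\xi_e^L=x_e$ for every arc $e$. Its *imbalance* at city $i$ with respect to $g:2^{N\setminus i}\to\mathbb R$ is

$$I_i(g)=\sum_{e\in\delta^+(i)}\sum_L\xi^L_e\,g(L)-\sum_{e\in\delta^-(i)}\sum_L\xi^L_e\,g(L\setminus i).$$

We set $I(\varphi)=\sum_{i\in N}I_i(\varphi_i)$, and call the lift *$K$-admissible* if $I(\varphi)\ge0$ for all $\varphi\in K$. If $K$ is a linear space, this means that $I$ vanishes on $K$.

**Lemma 2.** *Let $K\supseteq\mathcal A$ be a polyhedral cone.*

*(a) If every rational $x\in P$ has a $K$-admissible lift, then $K$ is equivalent.*

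*(b) If some $\hat x\in P$ has no $K$-admissible lift, then $K$ is stronger.*

*Proof.* For any lift of $x\in P$, summing the inequalities of (2) with weights $\xi_e^L$ gives

$$y+I(\varphi)\le c^\top x.\tag{3}$$

An optimal vertex of $P$ is rational, so (3) and Lemma 1 prove (a).

For (b), let $Q$ be the set of all $x\ge0$ with $x(\delta^+(0))=1$ that have a $K$-admissible lift. Since $K$ is finitely generated, $Q$ is a projection of a polyhedron, and hence a polyhedron. It contains all tours, and the LP dual of (2) is $\min\{c^\top x:x\in Q\}$. Separating $\hat x$ from $Q$ gives costs with

$$z_K=\min_{x\in Q}c^\top x>c^\top\hat x\ge z_{HK}.$$

Adding a constant $\theta$ to all costs raises $z_{HK}$ by $(n+1)\theta$. It raises $z_K$ by the same amount, because we can add the affine function $\theta(|U|+1)$ to each $\varphi_i$. For large $\theta$ the costs are positive and satisfy the triangle inequality. □

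The problem has a time-reversal symmetry. For $g:2^R\to\mathbb R$, let $g^{\rm rev}(U)=-g(R\setminus U)$, and define $\varphi^{\rm rev}$ and $K^{\rm rev}$ componentwise. Reversing every arc and complementing every label turns a lift of $x$ into a lift of the reversal of $x$. By direct substitution, the imbalance $I'$ of the new lift satisfies

$$I'_i(g^{\rm rev})=I_i(g).\tag{4}$$

Thus $x$ has a $K$-admissible lift if and only if its reversal has a $K^{\rm rev}$-admissible lift.

Finally, we need two theorems on directed multigraphs. Such a graph is *$q$-arc-connected* if at least $q$ arcs enter every non-empty proper subset of its vertices.

**Lemma 3** (Edmonds [6])**.** *If at least $q$ arcs enter every non-empty vertex set avoiding $0$, there are $q$ arc-disjoint spanning arborescences directed away from $0$.*

**Lemma 4** (Mader [13])**.** *Let $v$ have equal in-degree and out-degree in a loopless $q$-arc-connected directed multigraph with at least three vertices. The arcs entering $v$ can be paired with the arcs leaving $v$ so that replacing each pair $(u,v),(v,w)$ by an arc $(u,w)$, and deleting $v$, leaves a $q$-arc-connected graph.*

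The operation in Lemma 4 is called *splitting off* $v$.

## 3 Bound Equivalence

We call a set function $g$ *subadditive* if

$$g(X\cup Y)+g(\varnothing)\le g(X)+g(Y)\qquad\text{for all disjoint }X,Y,\tag{5}$$

and *reverse subadditive* if $g^{\rm rev}$ is subadditive. Neither property requires non-negativity or monotonicity. Submodular functions are subadditive, supermodular functions are reverse subadditive, and affine functions are both.

Two sets $X,Y$ *cross* if $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are all non-empty. A family of non-empty sets is *laminar* if no two members cross. Let $\mathcal L$ be a laminar family on $N$ whose minimal members, called *blocks*, partition $N$. Give each block one of two *types*, subadditive or reverse subadditive, and let $M(i)$ be the block containing $i$. We define $K(\mathcal L)$ as the polyhedral cone of all $\varphi$ of the form

$$\varphi_i(U)=h_i(U\cap M(i))+\sum_{W\in\mathcal L:\ i\notin W}g_{iW}(U\cap W).\tag{6}$$

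Here the functions $g_{iW}:2^W\to\mathbb R$ are arbitrary, and $h_i:2^{M(i)\setminus i}\to\mathbb R$ has the type of $M(i)$. This cone contains $\mathcal A$.

**Theorem 5.** *For every such family $\mathcal L$, every choice of types and all real costs, $z_{K(\mathcal L)}=z_{HK}$.*

*Proof.* Call a directed multigraph a *$q$-graph* if it is loopless and $q$-arc-connected, and all in-degrees and out-degrees equal $q$. Let $x\in P$ be rational, and choose a positive integer $q$ with $qx$ integral. Taking $qx_e$ copies of each arc $e$ gives a $q$-graph on $N\cup0$. Assigning a label to each copy and giving each copy weight $1/q$ defines a lift of $x$. By Lemma 2(a), it is enough to prove the following claim.

*Every $q$-graph $D$ on $N\cup0$ has a labeling such that, for all $i\in N$,*

$$I_i\big(g(\cdot\cap W)\big)=0\quad\text{for all }W\in\mathcal L\text{ with }i\notin W\text{ and all }g,\tag{7a}$$

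$$I_i\big(h(\cdot\cap M(i))\big)\ge0\quad\text{for all }h\text{ of the type of }M(i).\tag{7b}$$

We prove the claim for all non-empty sets $N$, by induction on $|N|$.

*Case 1: $N$ is a block.* This case includes $|N|=1$, and (7a) is vacuous. By (4) we may assume the type is subadditive. Take $q$ arc-disjoint spanning arborescences rooted at $0$, using Lemma 3. Every city has in-degree $q$, so the arborescences partition the arcs that do not enter $0$. Each one uses at least one of the $q$ arcs leaving $0$, and therefore exactly one.

Label an arc $(i,j)$ of an arborescence with the set of descendants of $j$ in that arborescence, including $j$. Label the arcs entering $0$ with $\varnothing$. These are valid labels; in particular, arcs leaving $0$ receive $N$.

Fix a city $i$ and a subadditive $h$. Since $I_i$ vanishes on constants, we may assume $h(\varnothing)=0$. In one arborescence, let $L$ be the label entering $i$, and let $L_1,\dots,L_d$ be the labels leaving $i$, where $d\ge0$. These sets partition $L\setminus i$, so

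$$h(L\setminus i)\le h(L_1)+\dots+h(L_d).$$

Summing over the arborescences accounts for every arc at $i$ except those from $i$ to $0$, which contribute $h(\varnothing)=0$. This proves (7b).

*Case 2: $N$ is not a block.* The maximal members $R_1,\dots,R_m$ of $\mathcal L\setminus\{N\}$ then partition $N$. Fix $r$. Starting from $D$, split off the cities of $N\setminus R_r$ one at a time by Lemma 4. Each step preserves the degrees of the remaining vertices. No step creates a loop, because a loop at $u$ would leave fewer than $q$ arcs entering the set $\{u\}$. The result is a $q$-graph $D_r$ on $R_r\cup0$. Each of its arcs represents a trail of $D$ with inner vertices in $N\setminus R_r$, and these trails partition the arcs of $D$.

By induction, $D_r$ has a labeling that satisfies (7) for the family $\{W\in\mathcal L:W\subseteq R_r\}$. For an arc $e$ of $D$, let $L_r(e)\subseteq R_r$ be the label of the trail containing $e$. Carry out this construction separately for each $r$, and set

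$$L(e)=L_1(e)\cup\dots\cup L_m(e).$$

These labels are valid. An arc leaving $0$ begins a trail for every $r$, so it receives $N$. Likewise, an arc entering $0$ receives $\varnothing$. An arc entering $i\in R_r$ ends a trail of $D_r$, so its label contains $i$. An arc leaving $i$ begins such a trail, so its label omits $i$.

Every set $W$ or $M(i)$ that occurs in (7) lies in a single $R_r$, so the corresponding condition involves only $L_r$. If $i\in R_r$, the arcs of $D$ at $i$ correspond bijectively to those of $D_r$ at $i$, with the same labels $L_r$, and the condition is inherited. If $i\notin R_r$, the condition has the form (7a). In that case the trails pair each arc entering $i$ with an arc leaving $i$ that has the same label $L_r$, so (7a) holds. □

Two cases deserve their own notation. When $\mathcal L=\{N\}$, we obtain the cone $\mathcal S$ of all $\varphi$ with subadditive components, or its reversal $\mathcal S^{\rm rev}$. When $\mathcal L$ contains all singletons, each $h_i$ is a constant, and $K(\mathcal L)$ is the linear space

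$$V(\mathcal L)=\operatorname{span}\{\mu_{i,X}:\ X\subseteq W\text{ and }i\notin W\text{ for some }W\in\mathcal L\}.$$

**Corollary 6.** *The full-dimensional cones $\mathcal S$ and $\mathcal S^{\rm rev}$ are equivalent. So is the linear space of all functions*

$$\varphi_i(U)=g_i\big(U\cap\{1,\dots,i-1\}\big)+\sum_{k\in U,\ k>i}\pi_{ik},\tag{8}$$

*with arbitrary $g_i$ and $\pi_{ik}$. This space has dimension $2^n-1+\binom n2$.*

*Proof.* The function $\varphi_i(U)=-|U|^2$ is an interior point of $\mathcal S$. The space (8) is $V(\mathcal L)$ for the family consisting of the singletons and the sets $\{1,\dots,r\}$. It is spanned by $2^{i-1}+(n-i)$ monomials at each city $i$. □

In (8), the value function of city $n$ is entirely unrestricted. Also, since Theorem 5 holds for every cost vector, the bound does not improve if the family and the types are chosen after seeing the costs.

## 4 Limits of the Equivalence

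The first converse concerns spaces spanned by monomials. For a family $\mathcal H$ of non-empty subsets of $N$, let

$$K_{\mathcal H}=\mathcal A+\operatorname{span}\{\mu_{i,X}:X\in\mathcal H,\ i\in N\setminus X\}.$$

**Theorem 7.**

*(a) $K_{\mathcal H}$ is equivalent if $\mathcal H$ is laminar, and stronger otherwise.*

*(b) An equivalent space that contains $\mathcal A$ and is spanned by monomials contains at most $\binom n{d+1}$ monomials of each degree $d\ge2$. Hence its dimension is at most $2^n-1+\binom n2$. The space (8) attains all of these bounds.*

The second converse places no restriction on the added function. Recall that an inclusion-wise maximal laminar family on $N$ contains $N$ and all singletons, and that each of its members with at least two elements is the disjoint union of two members, its *children*.

**Theorem 8.** *Let $K$ be $\mathcal S$, $\mathcal S^{\rm rev}$, or $V(\mathcal L)$ for a maximal laminar family $\mathcal L$. For every $\varphi\in\Phi\setminus K$, the cone $K+\mathbb R_+\varphi$ is stronger. Consequently, $K$ is maximal among all equivalent convex cones.*

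### 4.1 A Family of Half-Integral Solutions

Both proofs apply Lemma 2(b) to expansions of the well-known half-integral Held-Karp solution on four vertices (see, e.g., [7]). Partition $N$ into sets $E,A,B,C,F$, of which only $E$ and $F$ may be empty, and order each set arbitrarily. Put $\hat x=1$ on the arcs of the five paths $(0,E)$, $A$, $B$, $C$ and $(F,0)$. Let $s$ be the last vertex of $(0,E)$ and $t$ the first vertex of $(F,0)$. Put $\hat x=1/2$ on the eight arcs

$$sA,\quad sC,\quad CA,\quad AB,\quad CB,\quad BC,\quad At,\quad Bt,$$

where an arc leaves a path at its last city and enters a path at its first city. All other arcs have value 0.

This vector belongs to $P$. The degree constraints hold, so every cut carries the same amount in both directions. A cut that separates the ends of a unit arc therefore satisfies (1). Any other cut is a cut of the four-vertex graph obtained by contracting $A$, $B$, $C$ and $(F,0,E)$. In that graph each vertex has outflow 1, and any two vertices span at most two half arcs, so they have outflow at least 1.

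Given a lift of $\hat x$, we regard the label of a support arc $e$ as a random set with distribution $\xi_e^L/\hat x_e$. A city of $E$ is *misplaced* if it belongs to the label, and a city of $F$ is misplaced if it does not.

**Lemma 9.** *In every $\mathcal A$-admissible lift of $\hat x$, the imbalance $I_j$ vanishes identically for $j\in E\cup F$. Moreover, the probabilities in Table 1 hold for some non-negative numbers $\alpha_u,\beta_u,\gamma_u$.*

| Event | $sA,\ sC$ | $CA$ | $AB$ | $CB$ | $BC$ | $At,\ Bt$ |
|---|---|---|---|---|---|---|
| $u\in A$ is in the label | 1 | 1 | 0 | $\alpha_u$ | $\alpha_u$ | 0 |
| $u\in B$ is in the label | 1 | 0 | 1 | 1 | 0 | 0 |
| $u\in C$ is in the label | 1 | 0 | 1 | 0 | 1 | 0 |
| $u\in E\cup F$ is misplaced | 0 | $\beta_u$ | $\beta_u$ | $\gamma_u$ | $\beta_u+\gamma_u$ | 0 |

Table 1: Label probabilities on the half arcs of $\hat x$.

*Proof.* Admissibility implies that the mass of labels containing $u$ is conserved at every city other than $u$. Working forward and backward from the depot, each arc of $(0,E)$ and $(F,0)$ has a fixed label, namely the set of cities still to come. In the same way, $sA$ and $sC$ have label $N\setminus E$, while $At$ and $Bt$ have label $F$. This proves the first assertion and gives the first and last columns.

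By conservation along its own path, a city of $A$, $B$ or $C$ is always in the labels entering that path and never in the labels leaving it. The remaining entries of the first three rows follow from conservation across $B$, $C$ and $A$, respectively. The mass of labels in which a given city is misplaced is also conserved. Conservation across $A$ and across $B$ gives the last row. □

### 4.2 Monomial Bases

**Lemma 10.** *Let $X,Y\subseteq N$ cross, and let*

$$\varphi=\sum_{i\in Y\setminus X}\mu_{i,X}-\sum_{i\in X\setminus Y}\mu_{i,Y}.$$

*Then $\mathcal A+\mathbb R_+\varphi$ is stronger.*

*Proof.* Take $A=X\cap Y$, $B=X\setminus Y$, $C=Y\setminus X$ and $F=\varnothing$, and consider an $\mathcal A$-admissible lift of $\hat x$. Let $\rho$ and $\rho'$ be the probabilities that the labels of $CB$ and $BC$, respectively, contain all of $A$.

The imbalances telescope along the paths $C$ and $B$. By Table 1, labels containing $X=A\cup B$ enter $C$ with mass $1/2$ and leave it with mass $\rho/2$. Labels containing $Y=A\cup C$ enter $B$ with mass 0 and leave it with mass $\rho'/2$. Therefore

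$$2I(\varphi)=\rho-1-\rho'.$$

This is negative if $\rho<1$. If $\rho=1$, then $\alpha_u=1$ for all $u\in A$, so $\rho'=1$ and the expression is again negative. Lemma 2(b) applies. □

*Proof of Theorem 7.* (a) If $\mathcal H$ is laminar, add all singletons to obtain a laminar family $\mathcal L$. Then $\mathcal A\subseteq K_{\mathcal H}\subseteq V(\mathcal L)$, and Lemma 1 and Theorem 5 give equivalence. Otherwise, $K_{\mathcal H}$ contains a cone as in Lemma 10.

(b) Let $Z\subseteq N$ with $|Z|\ge3$, and let $i,j\in Z$ be distinct. The sets $Z\setminus i$ and $Z\setminus j$ cross, and the function in Lemma 10 is $\mu_{i,Z\setminus i}-\mu_{j,Z\setminus j}$. An equivalent space containing $\mathcal A$ thus has at most one monomial $\mu_{i,X}$ with $X\cup i=Z$. This gives the bound for each degree, and the dimension is at most

$$n^2+\sum_{r=3}^n\binom nr=2^n-1+\binom n2.$$

The space (8) contains the monomial with $i=\max Z$ for every $Z$. □

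### 4.3 Maximality of the Subadditive Cones

*Proof of Theorem 8 for $\mathcal S$ and $\mathcal S^{\rm rev}$.* By (4), it suffices to treat $\mathcal S$. Since $\varphi\notin\mathcal S$, there are a city $i$ and disjoint non-empty sets $A,B\subseteq N\setminus i$ with

$$\varphi_i(A)+\varphi_i(B)-\varphi_i(A\cup B)-\varphi_i(\varnothing)<0.\tag{9}$$

Build $\hat x$ from these sets with $C=\{i\}$ and $F=\varnothing$, and take any $\mathcal S$-admissible lift. By Lemma 2(b), we need to show $I(\varphi)<0$.

Each $-\mu_{j,X}$ belongs to $\mathcal S$. Hence the mass of labels containing $X$ cannot increase at a city $j\notin X$. We apply this three times; in each case Table 1 shows that the entering mass is zero, so the leaving mass is zero as well.

- For $u\in A$, the set $X=\{u,i\}$ across $B$ gives $\alpha_u=0$.
- For $u\in E$, the set $X=\{u,i\}$ across $A$ gives $\beta_u=0$.
- For $u\in E$, the set $X=B\cup u$ at $i$ gives $\gamma_u=0$.

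All labels on half arcs are now determined. They are $A\cup B\cup i$ on $sA$ and $sC$, $A$ on $CA$, $B\cup i$ on $AB$, $B$ on $CB$, $\{i\}$ on $BC$, and $\varnothing$ on $At$ and $Bt$.

On an inner arc of $B$, conservation shows that the label consists of the cities of $B$ still to come, together with $i$ with probability $1/2$. On an inner arc of $A$, it consists of the cities of $A$ still to come and a random subset of $B\cup i$, in which each city has probability $1/2$. Labels containing all of $B\cup i$ enter and leave $A$ with mass $1/2$. That mass cannot increase along $A$, so it equals $1/2$ on every inner arc. The random subset is therefore $B\cup i$ or $\varnothing$, each with probability $1/2$.

It follows that at every city $j\ne i$, the entering labels with $j$ removed have the same distribution as the leaving labels, so $I_j\equiv0$. At city $i$, the quantity $2I_i(\varphi_i)$ is the left-hand side of (9). Hence $I(\varphi)<0$. □

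### 4.4 Maximality of the Laminar Spaces

*Proof of Theorem 8 for $V=V(\mathcal L)$.* For distinct cities $i,k,\ell$ and $U\subseteq N\setminus\{i,k,\ell\}$, let

$$\Delta_{k\ell}\varphi_i(U)=\varphi_i(U\cup\{k,\ell\})-\varphi_i(U\cup k)-\varphi_i(U\cup\ell)+\varphi_i(U).$$

We say that $k$ and $\ell$ *interact at $i$* if this function is not identically zero. Equivalently, some monomial with non-zero coefficient in $\varphi_i$ contains both cities. Let $[i,k]$ be the smallest member of $\mathcal L$ containing $i$ and $k$. Call $(i,k,\ell)$ *bad* if $\ell\notin[i,k]$ and $k,\ell$ interact at $i$.

*Step 1: an extremal bad triple.* For each $i$, the maximal members of $\mathcal L$ that avoid $i$ partition $N\setminus i$. Since $\varphi\notin V$, there is a city $i$ at which two cities $k,\ell$ from different parts interact. Then $i\in[k,\ell]$, and after possibly exchanging names, $i$ and $k$ lie in the same child of $[k,\ell]$. So a bad triple exists. Choose one that maximizes $|[i,k]|$ and, subject to this, $|[i,\ell]|$.

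Let $[i,k]=R_0\subset R_1\subset\dots\subset R_m=N$ be the members of $\mathcal L$ that contain $[i,k]$. The sets $W_r=R_r\setminus R_{r-1}$, for $r=1,\dots,m$, belong to $\mathcal L$. Let $p$ be the index with $\ell\in W_p$. The choice of the triple has three consequences.

1. Cities from different sets $W_r$ do not interact at $i$ or at $k$. Indeed, let $u\in W_r$ and $v\in W_{r'}$ with $r<r'$. Then $[i,u]=[k,u]=R_r$, which is larger than $R_0$ and avoids $v$.
2. For $r>p$, no $v\in W_r$ interacts with $k$ at $i$, or with $i$ at $k$. Indeed, $[i,v]=[k,v]=R_r$ is larger than $[i,\ell]=R_p$.
3. For $r>p$, no $v\in W_r$ interacts at $\ell$ with any $u\in R_{r-1}\setminus W_p$. Indeed, $[\ell,u]$ contains $R_p$ and avoids $v$.

*Step 2: the solution $\hat x$.* We have $V^{\rm rev}=V$ and

$$\Delta_{k\ell}\varphi_i^{\rm rev}(U)=-\Delta_{k\ell}\varphi_i\big(N\setminus(U\cup\{i,k,\ell\})\big).$$

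In particular, reversal preserves all interactions. By (4), we may replace $\varphi$ by $\varphi^{\rm rev}$ if necessary and assume that $\Delta_{k\ell}\varphi_i(F_0)>0$ for some $F_0$. By property 1, every monomial of $\varphi_i$ containing $\ell$ lies within $R_0\cup W_p$. We may therefore take $F_0\subseteq(R_0\cup W_p)\setminus\{i,k,\ell\}$.

For $1\le r<p$, choose $F_r\subseteq W_r$ to maximize

$$G_r(Y)=\varphi_i(F_0\cup Y\cup k)-\varphi_i(F_0\cup Y)+\varphi_k(F_0\cup Y\cup i)-\varphi_k(F_0\cup Y)$$

over $Y\subseteq W_r$. Build $\hat x$ with

$$A=\{k\},\quad B=\{\ell\},\quad C=\{i\},\quad F=F_0\cup F_1\cup\dots\cup F_{p-1}.$$

Take any $V$-admissible lift. By Lemma 2(b), it remains to show $I(\varphi)<0$.

*Step 3: the labels.* If $W\in\mathcal L$ and $j\notin W$, every event that depends only on the label's intersection with $W$ has equal mass entering and leaving $j$. Let $R^i$ and $R^k$ be the children of $R_0$ that contain $i$ and $k$, respectively. In each row below, $u\notin\{i,k,\ell\}$, and the event has zero mass entering $j$ by Table 1; the last row also uses the first. The event's leaving mass must then vanish, which gives the stated conclusion.

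| $W$ | $j$ | Event | Conclusion |
|---|---|---|---|
| $R_0$ | $\ell$ | $i$ and $k$ present | $\alpha_k=0$ |
| $R_{p-1}\ni u$ | $\ell$ | $u$ misplaced, $i$ absent | $\gamma_u=0$ |
| $W_p\ni u$ | $i$ | $u$ misplaced, $\ell$ present | $\gamma_u=0$ |
| $W_p\ni u$ | $k$ | $u$ misplaced, $\ell$ present | $\beta_u=0$ |
| $R^i\ni u$ | $k$ | $u$ misplaced, $i$ present | $\beta_u=0$ |
| $R^k\ni u$ | $i$ | $u$ misplaced, $k$ present | $\beta_u=0$ |

Hence every label on a half arc meets $(R_0\cup W_p)\setminus\{i,k,\ell\}$ exactly in $F_0$.

For $1\le r<p$, the labels of $sA,sC,CB,At,Bt$ meet $W_r$ exactly in $F_r$. Balance with respect to $W_r$ at $\ell$ and at $i$ then shows that the intersections of $W_r$ with the labels of $AB$, $BC$ and $CA$ have a common distribution. Let $\tilde Y_r$ be a random set with this distribution.

*Step 4: the imbalance.* By Lemma 9, only $i$, $k$ and $\ell$ can contribute.

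By property 3, each monomial of $\varphi_\ell$, after deleting the cities of $W_p$, lies within $R_{p-1}$ or within a single $W_r$ with $r>p$. The labels at $\ell$ are constant on $W_p\setminus\ell$. On these labels $\varphi_\ell$ therefore agrees with a sum of functions of the form $g(\cdot\cap W)$ with $\ell\notin W\in\mathcal L$. Thus $I_\ell(\varphi_\ell)=0$.

By property 1, for $J\subseteq\{k\}$, $J'\subseteq\{\ell\}$ and $Y_r\subseteq W_r$ $(r\ne p)$,

$$\varphi_i\Big(F_0\cup J\cup J'\cup\bigcup_{r\ne p}Y_r\Big)=\varphi_i(F_0\cup J\cup J')+\sum_{r\ne p}\big[\varphi_i(F_0\cup J\cup Y_r)-\varphi_i(F_0\cup J)\big].\tag{10}$$

The same identity holds with $i$ and $k$ exchanged. For $r>p$, the bracket is independent of $J$ by property 2. It is then a function of $Y_r$ alone and contributes no imbalance. For $r<p$, the values of $(J\cup J',Y_r)$ on the four arcs at each city are as follows.

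| City | Entering | Leaving |
|---|---|---|
| $i$ | $sC$: $(\{k,\ell\},F_r)$; $BC$: $(\varnothing,\tilde Y_r)$ | $CA$: $(\{k\},\tilde Y_r)$; $CB$: $(\{\ell\},F_r)$ |
| $k$ | $sA$: $(\{i,\ell\},F_r)$; $CA$: $(\varnothing,\tilde Y_r)$ | $AB$: $(\{i,\ell\},\tilde Y_r)$; $At$: $(\varnothing,F_r)$ |

The first term on the right of (10) thus contributes $-\frac12\Delta_{k\ell}\varphi_i(F_0)$ at $i$ and nothing at $k$. Adding the brackets with $r<p$ at both cities gives

$$2I(\varphi)=-\Delta_{k\ell}\varphi_i(F_0)+\sum_{r=1}^{p-1}\big(\mathbb E\,G_r(\tilde Y_r)-G_r(F_r)\big)<0,$$

because each $F_r$ maximizes $G_r$. □

## 5 Application to Specific Approximations

The preceding results decide whether several natural enrichments of the affine approximation can improve its bound. Table 2 collects them.

| Functions added to $\mathcal A$ | Comparison with Held-Karp |
|---|---|
| All subadditive, or all reverse subadditive | Equivalent and maximal |
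| The space (8) | Equivalent and maximal |
| Monomials of a family $\mathcal H$ at all cities | Equivalent if and only if $\mathcal H$ is laminar |
| One submodular basis function, with either sign | Equivalent |
| Quadratic terms with prescribed signs | Equivalent if and only if no positive pair crosses a negative pair |

Table 2: Effect of enlarging the affine approximation.

### 5.1 A Single Additional Basis Function

One may try to capture economies of scale with a single extra basis function $\psi$. Examples are $\psi_i(U)=\sqrt{|U|}$ and, for non-negative costs, $\psi_i(U)=\max_{k\in U}c_{ik}$ with $\psi_i(\varnothing)=0$. Both are submodular at every city. For any such $\psi$ we have $\mathcal A+\mathbb R\psi\subseteq\mathcal S\cup\mathcal S^{\rm rev}$. By Corollary 6 the bound remains $z_{HK}$, even if $\psi$ depends on the costs.

### 5.2 Quadratic Approximations with Prescribed Signs

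Let $\mathcal H^+$ and $\mathcal H^-$ be sets of unordered pairs of cities, not necessarily disjoint. Let $K$ be the cone generated by $\mathcal A$, the monomials $\mu_{i,X}$ with $X\in\mathcal H^+$, and the functions $-\mu_{i,X}$ with $X\in\mathcal H^-$, where $i$ ranges over $N\setminus X$.

**Corollary 11.** *$K$ is stronger if some pair in $\mathcal H^+$ shares exactly one city with some pair in $\mathcal H^-$, and equivalent otherwise.*

*Proof.* The first statement follows from Lemma 10. For the second, consider the simple graph on $N$ with edge set $\mathcal H^+\cup\mathcal H^-$. Adjacent edges cross. Hence a component with at least two edges has all of its edges in $\mathcal H^-\setminus\mathcal H^+$ or all in $\mathcal H^+\setminus\mathcal H^-$. Make its vertex set a block, subadditive in the first case and reverse subadditive in the second. Make every other city a singleton block, and add each isolated edge as a further member. The resulting family $\mathcal L$ is laminar and $K\subseteq K(\mathcal L)$, so Theorem 5 applies. □

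### 5.3 Nearly Subadditive Approximations

The amount by which any approximation can exceed the Held-Karp bound is controlled by its violation of (5).

**Corollary 12.** *Let $(y,\varphi)$ be feasible for (2) with $K=\Phi$, and let $\varepsilon_i\ge0$ be the largest violation of (5) by $\varphi_i$. Then $y\le z_{HK}+\sum_{i\in N}\varepsilon_i$.*

*Proof.* Let $\chi(U)$ be the indicator of $U\neq\varnothing$. Each $\varphi_i+\varepsilon_i\chi$ is subadditive. The proof of Theorem 5 gives an $\mathcal S$-admissible lift of an optimal vertex of $P$, and every lift of a point of $P$ has $I_i(\chi)\le1$. Thus $I(\varphi)\ge-\sum_i\varepsilon_i$, and (3) completes the proof. □

Applied to the exact DP value function, the corollary bounds the additive gap between the optimal tour cost and $z_{HK}$.

## 6 Conclusions

The equality between the affine ALP bound and the Held-Karp bound persists for the full-dimensional subadditive cone and for laminar spaces, some of exponential dimension. The subadditive cone and the spaces of maximal laminar families are as large as equivalent convex cones can be, in the sense of inclusion. What determines an improvement is the arrangement of the basis functions more than their number: the space (8) gains nothing on any instance, while adding just $\mu_{1,\{2,3\}}$ and $\mu_{2,\{1,3\}}$ to the affine basis raises the bound on some instance.

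We do not classify all equivalent cones. In particular, we do not know whether $2^n-1+\binom n2$ is also the largest dimension of an equivalent linear space that is not spanned by monomials. Theorem 5 covers symmetric costs, but the instances in Section 4 may be asymmetric, so still larger classes could be equivalent on symmetric instances. It would also be useful to find analogues of Theorem 5 for the time-dependent, precedence-constrained and prize-collecting models considered in [17].
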